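# Lifted subspace descent for matrix means, and its exact limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace descent method of Darmwal and Rajawat costs $O(n)$ operations per iteration on a class $\mathcal F$ of trace and log-determinant functions of an $n\times n$ symmetric positive definite (SPD) matrix. The Karcher mean of $N\ge3$ matrices is the one application that they list and do not cover. We determine how far auxiliary matrix variables extend the termwise convex part of this class. The mean defined by a spectral loss $\psi$ can be approximated in this way if and only if $x\mapsto\psi'(\log x)$ is operator monotone. If the condition fails, no number of auxiliary variables suffices. If it holds, $O(\log(1/\epsilon))$ trace terms approximate the loss on a fixed spectral range, and this order is optimal in the worst case. In particular, subspace descent computes the Karcher mean in $\tilde O(Nn^2)$ iterations of expected cost $O(n)$ each, without evaluating a matrix logarithm.

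## 1 Introduction

Given matrices $W_1,\dots,W_N$ in the cone $\mathbb P^n$ of real $n\times n$ SPD matrices, the problem studied here is

$$\min_{X\in\mathbb P^n}\ \sum_{i=1}^N D_\psi(X,W_i),\qquad D_\psi(X,W)=\operatorname{tr}\psi\big(\log(W^{-1/2}XW^{-1/2})\big),\tag{1}$$

where $\psi$ is a convex loss. The choice $\psi(t)=t^2/2$ gives the Karcher mean, also called the matrix geometric mean.

Darmwal and Rajawat (2023) introduced randomized Riemannian subspace descent (RRSD), in which each step multiplies the Cholesky factor of the iterate by a sparse matrix. A step costs $O(n)$ on their class $\mathcal F$, whose members are functions $g$ of $\log\det X$ and of finitely many traces

$$\operatorname{tr}(CX^{-1}),\quad \operatorname{tr}(DX),\quad \operatorname{tr}(XAXH),\quad \operatorname{tr}(X^{-1}FX^{-1}G),\quad \operatorname{tr}(PXQX^{-1}).$$

They obtain the geometric mean of two matrices from the loss $\cosh t-1$, and single out $N>2$ as an exception. For that problem, the direct evaluation of even one gradient entry involves $N$ matrix logarithms and costs $O(Nn^3)$.

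An objective outside $\mathcal F$ may still be close to the partial minimum of a function of more variables to which RRSD does apply. We call such a function a *lift*. Our lifts are *positive functions*: sums of individually geodesically convex traces of the above five types, evaluated on block diagonal matrices, plus a multiple of the log-determinant of each block. We prove three results.

1. **Construction.** If $x\mapsto\psi'(\log x)$ is operator monotone, then RRSD on an explicit lift solves (1) at an expected cost of $O(n)$ per iteration. This cost depends on neither $N$ nor the accuracy (Theorem 5).
2. **Impossibility.** For every other loss, positive lifts of unlimited size can approximate neither the objective nor its minimizers arbitrarily well. For formulas with scalar coefficients, an increasing nonlinear outer function $g$ does not help, even if it is tailored to the data (Theorem 8).
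3. **Size.** The construction uses $O(\log(1/\epsilon))$ trace terms per data matrix on a fixed spectral range. Some liftable losses need this many (Theorem 10).

Table 1 shows the consequences for the Karcher mean. There the spectra of the data lie in $[e^{-R},e^R]$, $\Lambda=R+\log(nN/\epsilon)$, and $\kappa_0$ is the condition number of (1) on the initial sublevel set. As in the original method, the gain is in the cost of an iteration. The total work is $Nn^3$ times a polynomial in $\Lambda$, and the memory is $O(NR\Lambda n^2)$.

| Algorithm | Per-iteration complexity | Iterations |
|---|---|---|
| Riemannian gradient descent | $O(Nn^3)$ | $O(\kappa_0\Lambda)$ |
| Uni-directional RRSD applied to (1) | $O(Nn^3)$ | $O(n^2\kappa_0\Lambda)$ |
| Lifted, multi-directional (this work) | $O(n^2)$ expected | $O(NnR\Lambda^4)$ |
| Lifted, uni-directional (this work) | $O(n)$ expected | $O(Nn^2R\Lambda^4)$ |

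*Table 1: Computing the Karcher mean to Riemannian distance $\epsilon$.*

### 1.1 Related work

Gutman and Ho-Nguyen (2023) and Han et al. (2024) develop coordinate descent on more general manifolds. Their frameworks leave the cost of a partial derivative to the structure of the objective. Darmwal and Rajawat (2026) treat traces and log-determinants of rational matrix expressions by rank-one updates, at a cost of $O(n^2\log n)$ per iteration. Their class does not contain the matrix logarithm. The majorization method of Zhang (2017) for the Karcher mean evaluates matrix functions of all the data at each iteration.

The closest structural work is that of Pálfia (2016). He replaces the logarithm in the Karcher equation by an operator monotone function, and writes the resulting objective as a mixture of the log-determinant divergences of Chebbi and Moakher (2012). Our construction starts from that representation. Discretizing Löwner's integral by Gaussian quadrature to obtain a small extended formulation is an idea of Fawzi et al. (2019), who use it for semidefinite programming. The contributions here are the global convergence analysis at $O(n)$ cost per step and the lower bounds. In particular, Theorem 8 shows that Pálfia's means are the only means of the form (1) that positive lifts can reach.

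The proofs borrow three further ideas. Our growth estimate is of the generalized self-concordance type (Bach, 2010). Our fixed-point map extends the parallel-sum equation for the geometric mean (Anderson et al., 1983), and we analyze it in the Thompson metric as in Sra and Hosseini (2015). Finally, the use of matrices with numerical range in a sector is familiar from work on the two-variable mean (Drury, 2015).

## 2 Notation and Background

### 2.1 Notation

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Riemannian distance is $\operatorname{dist}(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. Using the operator norm instead gives the Thompson distance $\operatorname{dist}_\infty$. The geodesics through $X=BB^\top$ are the curves $Be^{\lambda V}B^\top$ with $V$ symmetric, and *g-convex* means convex along geodesics.

The matrices $E_{aa}=e_ae_a^\top$ and $E_{ab}=(e_ae_b^\top+e_be_a^\top)/\sqrt2$, $a>b$, form an orthonormal basis of the symmetric matrices. There are $d=n(n+1)/2$ of them. Costs count arithmetic operations and square roots, and all implied constants are universal.

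### 2.2 Losses and operator monotone functions

A *loss* is a function $\psi\in C^2(\mathbb R)$ with $\psi''>0$, $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. The function $D_\psi(\cdot,W)$ is then coercive and strictly g-convex (Hansen, 2019). Hence (1) has a unique minimizer $G_\psi$.

A function $h:(0,\infty)\to\mathbb R$ is *operator monotone* if $A\preceq B$ implies $h(A)\preceq h(B)$ for positive definite matrices of every size. Such functions form a convex cone that is closed under pointwise limits. By Löwner's theorem (Bhatia, 1997, Ch. V; Pálfia, 2016, Cor. 2.1), operator monotonicity is equivalent to each of the following:

- $h$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}h\ge0$ on the upper half-plane;
- $h(x)=h(1)+\int_{[0,1]}\frac{x-1}{1-s+sx}\,d\nu(s)$ for a finite positive measure $\nu$.

**Definition 1 (Löwner loss).** A loss $\psi$ is a *Löwner loss* if $x\mapsto\psi'(\log x)$ is operator monotone.

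Equivalently, $\psi=\int\theta_s\,d\nu(s)$ for a probability measure $\nu$ on $[0,1]$, where

$$\theta_s(t)=\frac{\log(1-s+se^t)-st}{s(1-s)},\qquad \theta_s'(t)=\frac{e^t-1}{1-s+se^t},\qquad \theta_s''(t)=\frac{e^t}{(1-s+se^t)^2}.$$

The cases $s=0,1$ are defined by continuity. Direct calculation gives

$$\theta_s(t)=\theta_{1-s}(-t),\qquad e^{-|t|}\le\theta_s''(t)\le e^{|t|},\qquad |\theta_s'''|\le\theta_s''.\tag{2}$$

The Karcher loss corresponds to Lebesgue measure.

### 2.3 Positive functions

**Definition 2 (Positive function).** A function of finitely many SPD blocks $Z_j$, of arbitrary sizes, is *positive* if it has the form

$$\Phi=\sum_e\operatorname{tr}\big(A_eU_eA_e^\top U_e'\big)+\sum_jc_j\log\det Z_j+\text{const}.\tag{3}$$

Here the $A_e$ are real matrices and $c_j\in\mathbb R$. Each of the two *ends* $U_e,U_e'$ of a term is a block, the inverse of a block, or an identity matrix.

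Some blocks are *fixed* and hold the data, while the others are *free*. Each trace in (3) is either constant or one of the traces defining $\mathcal F$, evaluated at the block diagonal matrix of free blocks. The only liberty taken is that each block has its own coefficient $c_j$. This has no computational cost, and Section 3.1 shows that the Karcher objective can also be lifted without it.

For congruence-invariant expressions, such as the two-matrix formula of Darmwal and Rajawat, positivity is forced. Indeed, suppose $\sum_{j\ne k}c_{jk}\operatorname{tr}(Z_jZ_k^{-1})$ plus log-determinant terms is jointly g-convex. Put $Z_j=e^\lambda I$ and $Z_k=e^{-\lambda}I$, and let the other blocks equal $I$. The term $nc_{jk}e^{2\lambda}$ dominates as $\lambda\to\infty$, so $c_{jk}\ge0$.

We now restrict (3) to a geodesic $Z_j(\lambda)=B_je^{\lambda V_j}B_j^\top$, with $V_j=0$ on fixed blocks. To an end $U$ associate the pair $(\hat U,V_U)$ equal to $(B_j,V_j)$, $(B_j^{-\top},-V_j)$ or $(I,0)$, according as $U$ is $Z_j$, $Z_j^{-1}$ or $I$. Put

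$$P_e=\hat U_e'^{\top}A_e\hat U_e,\qquad P_e(\lambda)=e^{\lambda V_{U_e'}/2}\,P_e\,e^{\lambda V_{U_e}/2}.$$

Term $e$ equals $\|P_e(\lambda)\|_F^2$. Let $p_\alpha$ run over the entries of all the $P_e$, written in eigenbases of $V_{U_e'}$ and $V_{U_e}$. The corresponding entry of $P_e(\lambda)$ is $p_\alpha e^{\lambda\omega_\alpha/2}$, where $|\omega_\alpha|\le2\max_j\|V_j\|$. Thus

$$\Phi(Z(\lambda))=\sum_\alpha p_\alpha^2e^{\lambda\omega_\alpha}+(\text{affine in }\lambda).\tag{4}$$

In particular $\Phi$ is g-convex, with Hessian form

$$H(V)=\sum_\alpha p_\alpha^2\omega_\alpha^2=\sum_e\|V_{U_e'}P_e+P_eV_{U_e}\|_F^2.\tag{5}$$

Let $T_j^\pm$ be the sum of $P_e^\top P_e$ over the terms with $U_e=Z_j^{\pm1}$ and of $P_eP_e^\top$ over the terms with $U_e'=Z_j^{\pm1}$. Define

$$T_j=T_j^++T_j^-,\qquad F_j=T_j^+-T_j^-+c_jI.$$

The derivative of (4) at $\lambda=0$ is $\sum_j\operatorname{tr}(F_jV_j)$.

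Finally, let $\mathcal R=\sum_{j\text{ free}}\operatorname{tr}(Z_j+Z_j^{-1})$. For $\eta>0$, the positive function $\Phi+\eta\mathcal R$ is coercive and $2\eta$-strongly g-convex in the free blocks. Its unique minimizer depends smoothly on the parameters, by the implicit function theorem. If $\Phi$ has a unique minimizer $Z^\star$, the regularized minimizers tend to $Z^\star$ as $\eta\downarrow0$. Indeed, they satisfy $\mathcal R\le\mathcal R(Z^\star)$, and their limit points minimize $\Phi$.

## 3 The Lifted Subspace Descent Algorithm

Throughout Sections 3 and 4, $n\ge2$ and $e^{-R}I\preceq W_i\preceq e^RI$ with $R\ge1$.

### 3.1 The lift

The following discretization is proved in Appendix A.

**Lemma 3.** Let $\psi$ be a Löwner loss and $p\ge4$ an integer. There are $K\le10Rp$ nodes $s_k\in[\tau,1-\tau]$ and masses $\nu_k\in[\tau,1]$, where $\tau=2^{-p}e^{-6R}/(K+2)$, such that $\hat\psi=\sum_k\nu_k\theta_{s_k}$ satisfies

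$$|\hat\psi''-\psi''|\le2^{3-p}\,\psi''\quad\text{on }[-2R,2R].$$

Integrating from $0$ gives the same relative error for $\hat\psi'$ and $\hat\psi$.

Set $(a_k,\sigma_k)=(s_k,1)$ if $s_k\le1/2$, and $(a_k,\sigma_k)=(1-s_k,-1)$ otherwise. Let $w_k=\nu_k/(a_k(1-a_k))$, so that $w_k\in[4\tau,2/\tau]$. Dropping the index $k$ on the right, define

$$\phi_k(X,W,Y)=w\Big[\operatorname{tr}\big(Y^{-1}(aX^\sigma+(1-a)W^\sigma)\big)+\log\det Y-\sigma a\log\det X-\sigma(1-a)\log\det W-n\Big].$$

The function $\operatorname{tr}(Y^{-1}A)+\log\det Y$ is minimized at $Y=A$. Together with the symmetry in (2), this gives

$$\min_Y\phi_k(X,W,Y)=\nu_kD_{\theta_{s_k}}(X,W)\ge0.\tag{6}$$

Hence a positive function with $2K$ trace terms has partial minimum $D_{\hat\psi}$. The lift of (1) is

$$\Phi=\sum_{i=1}^N\sum_{k=1}^K\phi_k(X,W_i,Y_{ik})+\eta\mathcal R,\qquad\eta=\tau^2.\tag{7}$$

It has $J=NK+1$ free blocks, namely $Z_0=X$ and $Z_j=Y_{ik}$ for $j=(i,k)$.

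**Remark.** The Karcher objective also has a lift with a single log-determinant, exactly as in $\mathcal F$. Let $0<h\le1$ and $u_k=(k-\frac12)h$, and let $Z$ be the block diagonal matrix of all free blocks. Consider

$$\sum_{i\le N}\sum_{k\le K}\sum_{\sigma=\pm1}\operatorname{tr}\big(Y_{ik\sigma}^{-1}(X^\sigma+e^{u_k}W_i^\sigma)\big)+\operatorname{tr}(Y_0^{-1}X^{-1})+\log\det Z.$$

Up to a constant, its minimum over the $Y$ blocks is $\sum_iD_\zeta(X,W_i)$, where $\zeta(t)=\sum_k\log[(1+e^{t-u_k})(1+e^{-t-u_k})]$. The logistic density has Fourier transform $\pi\xi/\sinh\pi\xi$, so Poisson summation gives $|h\zeta''(t)-1|\le2e^{|t|-Kh}+O(e^{-1/h})$. We analyze (7), because it covers all Löwner losses.

### 3.2 Uni-directional and multi-directional updates

An iteration first picks a free block $j$ uniformly at random. It then selects directions by one of the two rules of Darmwal and Rajawat.

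- *Uni-directional:* take one $E_{ab}$ uniformly at random.
- *Multi-directional:* draw a uniformly random maximum matching of $\{1,\dots,n\}$. For each pair $\{a,b\}$, take $E_{aa}$ and $E_{bb}$ with probability $1/n$, and $E_{ab}$ otherwise.

Given the block, each direction is selected with probability at least $\xi$, where $\xi=1/d$ and $\xi=1/(2n)$ respectively.

We use exact line search. If no term has the same free block at both ends, as is the case in (7), moving only block $j$ gives

$$\Phi=\operatorname{tr}(T_j^+e^V)+\operatorname{tr}(T_j^-e^{-V})+c_j\operatorname{tr}V+\text{const}.\tag{8}$$

For $V=\lambda E_{ab}$ this becomes

$$\alpha_+e^{\omega\lambda}+\alpha_-e^{-\omega\lambda}+\lambda c_j\operatorname{tr}E_{ab}+\text{const},\qquad\alpha_\pm\ge0,\quad\omega\in\{1,1/\sqrt2\}.\tag{9}$$

The optimal value of $e^{\omega\lambda}$ solves a quadratic equation. For directions with disjoint index sets, (8) separates. Their line searches are therefore independent, and their decreases add. The Cholesky factor $B_j$ is then multiplied by the Cholesky factor of $e^V$, which consists of blocks of size at most two.

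The algorithm stores the matrices $P_e$. One direction requires three inner products of rows or columns of each $P_e$ that involves block $j$, and changes at most two of its rows or columns. This costs $O(n)$ per term. In (7), each $Y_{ik}$ occurs in four trace terms and $X$ occurs in $NK+2$. A uniformly random block thus occurs in at most five terms on average.

The expected cost of an iteration is therefore $O(n)$ for the first rule and $O(n^2)$ for the second. Initialization requires the Cholesky factors of the $W_i$ and their inverses, at a one-time cost of $O(Nn^3)$, and the storage of $O(J)$ matrices.

## 4 Convergence analysis

The regularizer guarantees only an exponentially small strong convexity constant, and the available smoothness bound on a sublevel set is exponentially large. The usual rate in terms of their ratio is therefore of no use. We replace it by a rate that uses the Hessian at a single point.

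### 4.1 A global rate from local quantities

**Proposition 4.** Let $\Phi$ be positive, with $J$ free blocks of size $n$, and suppose that no term has the same free block at both ends. Let $\mathcal S=\{\Phi\le\Phi(Z^{(0)})\}$. Let $Z^\circ$ be any point, and mark quantities evaluated there by $\circ$. Assume that the numbers $L_j>0$, $\kappa\ge1$, $\rho$ and $\delta$ satisfy:

1. $\|T_j^\circ\|\le L_j$ and $|c_j|\le L_j$;
2. $\sum_jL_j\|V_j\|_F^2\le\kappa H^\circ(V)$ for all $V$;
3. $\operatorname{dist}_\infty(Z_j,Z_j^\circ)\le\rho$ for all $Z\in\mathcal S$ and all $j$, and $\rho n\sum_j\|F_j^\circ\|\le\delta$.

Put $\Delta(Z)=\Phi(Z)-\Phi(Z^\circ)+\delta$ and $\Theta=36(1+\rho)(\kappa+\rho)$. Then

$$\sum_jL_j\operatorname{dist}(Z_j,Z_j^\circ)^2\le2(1+\rho)\kappa\,\Delta(Z)\qquad(Z\in\mathcal S),\tag{10}$$

and the iterates of Section 3.2 satisfy

$$\mathbb E\,\Delta(Z^{(l)})\le e^{-l\xi/(J\Theta)}\Delta(Z^{(0)})+2\delta.\tag{11}$$

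*Proof.* Fix $Z\in\mathcal S$ and write $Z_j=B_j^\circ e^{V_j}B_j^{\circ\top}$, so that $\|V_j\|\le\rho$. By (4) and the third assumption,

$$\sum_\alpha p_\alpha^2(e^{\omega_\alpha}-1-\omega_\alpha)=\Phi(Z)-\Phi(Z^\circ)-\sum_j\operatorname{tr}(F_j^\circ V_j)\le\Delta.$$

We use two scalar inequalities, valid for all real $\omega$:

$$e^\omega-1-\omega\ge\frac{\omega^2}{2+|\omega|},\qquad e^\omega-1-\omega\ge(e^{\omega/2}-1)^2.$$

The first is clear for $\omega\ge0$, and reduces to $\tanh x\le x$ with $x=|\omega|/2$ otherwise. The second reduces to $e^x\ge1+x$. The first gives $H^\circ(V)\le2(1+\rho)\Delta$, and hence (10). The second gives

$$\sum_e\|P_e(1)-P_e(0)\|_F^2\le\Delta.$$

The matrices $P_e(1)$ are those associated with $Z$ and its factors $B_j^\circ e^{V_j/2}$. Applying $(A+B)^\top(A+B)\preceq2A^\top A+2B^\top B$ at both ends of every term, we obtain

$$T_j\preceq2L_jI+2\Omega_j,\qquad\Omega_j\succeq0,\qquad\sum_j\operatorname{tr}\Omega_j\le2\Delta.\tag{12}$$

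Passing to the Cholesky factors of $Z$ conjugates each $T_j$ by an orthogonal matrix. So (12) also holds for those factors, which we use from now on.

For a direction $(j,a,b)$, let $\beta$ and $h$ be the first and second derivatives of (9) at zero, and let $\gamma$ be the decrease from exact line search. Then

$$h=\tfrac12\big([T_j]_{aa}+[T_j]_{bb}\big),\qquad|\beta|\le\sqrt2\,h+L_j.$$

For $|\lambda|\le1$, the change in (9) is at most $\beta\lambda+h\lambda^2$. If $\beta\neq0$, take $\lambda=-\beta/(2h+|\beta|)$. This gives a decrease of at least $\beta^2/(4h+2|\beta|)$, so in all cases

$$\gamma\ge\frac{\beta^2}{8h+2L_j}.$$

Let $\tilde V$ be the initial direction of the geodesic from $Z$ to $Z^\circ$, with coordinates $v=\operatorname{tr}(\tilde V_jE_{ab})$. Each $\tilde V_j$ has the same norms as $V_j$. By (12),

$$\sum_{a\ge b}hv^2=\sum_a[T_j]_{aa}[\tilde V_j^2]_{aa}\le2L_j\|V_j\|_F^2+2\rho^2\operatorname{tr}\Omega_j.$$

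Summing over the blocks and using (10),

$$\sum_{j,\,a\ge b}(8h+2L_j)v^2\le18\sum_jL_j\|V_j\|_F^2+32\rho^2\Delta\le\Theta\Delta.$$

Let $\Gamma$ be the sum of $\gamma$ over all directions. Geodesic convexity and the Cauchy–Schwarz inequality give

$$\Delta-\delta\le-\sum\beta v\le\sqrt{\Gamma\,\Theta\Delta}.$$

If $\Delta>2\delta$, then $(\Delta-\delta)^2\ge\Delta(\Delta-2\delta)$ yields $\Gamma\ge(\Delta-2\delta)/\Theta$. Otherwise this bound is trivial. The iterates remain in $\mathcal S$, and the expected decrease in one iteration is at least $\xi\Gamma/J$. Therefore

$$\mathbb E\,\Delta(Z^{(l+1)})-2\delta\le\Big(1-\frac{\xi}{J\Theta}\Big)\big(\mathbb E\,\Delta(Z^{(l)})-2\delta\big),$$

which implies (11). ∎

### 4.2 Iteration complexity for Löwner losses

Let $m$ and $M$ be the minimum and maximum of $\psi''$ on $[-2R,2R]$, and put $\chi=M/m$. For the Karcher mean, $\chi=1$.

**Theorem 5.** Let $\psi$ be a Löwner loss, $0<\epsilon<1$ and $\Lambda=R+\log(nN/\epsilon)$. Form (7) with $p=\lceil C\Lambda\rceil$, where $C$ is a sufficiently large universal constant. Then $J=O(NR\Lambda)$, and the $X$ block of the minimizer is within distance $\epsilon$ of $G_\psi$. Started with all free blocks equal to $I$, the algorithm achieves $\mathbb E\operatorname{dist}(X,G_\psi)^2\le\epsilon^2$ after

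- $O(\chi Nn^2R\Lambda^4)$ uni-directional iterations of expected cost $O(n)$, or
- $O(\chi NnR\Lambda^4)$ multi-directional iterations of expected cost $O(n^2)$.

*Proof.* We verify the assumptions of Proposition 4.

*The reference point.* Write $G=G_\psi=B_0B_0^\top$ and $\Xi_i=\log(B_0^\top W_i^{-1}B_0)$. Stationarity in (1) reads $\sum_i\psi'(\Xi_i)=0$. Since $e^{\Xi_i}\succeq e^{-R}B_0^\top B_0$, operator monotonicity gives $\psi'(\log(e^{-R}B_0^\top B_0))\preceq0$. Thus $G\preceq e^RI$. In the same way $G\succeq e^{-R}I$, and so $\|\Xi_i\|\le2R$.

Let $Z_0^\circ=G$, and let $Z_j^\circ=a_kG^{\sigma_k}+(1-a_k)W_i^{\sigma_k}$ for $j=(i,k)$. All these blocks have spectrum in $[e^{-R},e^R]$.

Fix $j=(i,k)$ and drop the index $k$. At $Z^\circ$, the matrices $P_e$ of the two trace terms of $\phi_k$ are $\sqrt w\,P_j$ and $\sqrt w\,Q_j$, where

$$P_j=\sqrt a\,B_j^{-1}\widehat{G^\sigma},\qquad Q_j=\sqrt{1-a}\,B_j^{-1}\widehat{W_i^\sigma},\qquad P_jP_j^\top+Q_jQ_j^\top=I.$$

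Moreover $S_j:=P_j^\top P_j=a\big(aI+(1-a)e^{-\sigma\Xi_i}\big)^{-1}$. Hence

$$w\sigma(S_j-aI)=\nu_k\theta_{s_k}'(\Xi_i),\qquad w(S_j-S_j^2)=\nu_k\theta_{s_k}''(\Xi_i).\tag{13}$$

*The first assumption.* We have $w_ka_k\le2\nu_k$ and $\sum_k\nu_k=\hat\psi''(0)\le3/2$. All the numbers $\theta_s'(t)$ have the sign of $t$, so $\sum_k\nu_k|\theta_{s_k}'(t)|=|\hat\psi'(t)|\le3RM$ for $|t|\le2R$. Write $w_j=w_k$. Then (13) gives

$$\sum_{j\ne0}w_jS_j\preceq N(3+3RM)I\preceq6NRM\,I,\qquad|c_0|\le3N.$$

The regularizer adds at most $2\eta e^R\le\tau$ to each $\|T_j^\circ\|$. Without it, $T_0^\circ=\sum_j w_jS_j$, and $T_j^\circ=w_jI$ for $j\ne0$. We may therefore take $L_0=7NRM$ and $L_j=2w_j$.

*The second assumption.* By (5), $H^\circ\ge\sum_{j\ne0}w_jH_j$, where

$$H_j=\|V_jP_j-\sigma P_jV_0\|_F^2+\|V_jQ_j\|_F^2.$$

Use $\|P_j\|,\|Q_j\|\le1$ in the identity

$$\sigma Q_j^\top P_jV_0=Q_j^\top(\sigma P_jV_0-V_jP_j)+(V_jQ_j)^\top P_j.$$

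This gives $\operatorname{tr}\big(V_0(S_j-S_j^2)V_0\big)=\|Q_j^\top P_jV_0\|_F^2\le2H_j$. Multiply by $w_j$ and sum. By (13) and $\hat\psi''\ge m/2$, we obtain $\|V_0\|_F^2\le4H^\circ/(Nm)$. For the other blocks,

$$\|V_j\|_F^2=\|V_jP_j\|_F^2+\|V_jQ_j\|_F^2\le2H_j+2\operatorname{tr}(V_0S_jV_0).$$

Consequently

$$\sum_jL_j\|V_j\|_F^2\le4H^\circ+5L_0\|V_0\|_F^2\le144R\chi\,H^\circ,$$

and we take $\kappa=144R\chi$.

*The third assumption.* Since $p\ge\Lambda$, we have $\log(1/\tau)=O(p)$ and $\Phi(Z^{(0)})\le e^{O(p)}$. By (6), $\eta\mathcal R\le\Phi$. So we may take $1\le\rho=O(p)$.

Without the regularizer, $F_j^\circ=0$ for $j\ne0$, and (13) gives $F_0^\circ=\sum_i(\hat\psi'-\psi')(\Xi_i)$. Also $|\psi'|\le e^{2R}$ on $[-2R,2R]$, by (2). Therefore

$$\sum_j\|F_j^\circ\|\le N2^{3-p}e^{2R}+J\eta e^R\le9N2^{-p}e^{2R},$$

and we take $\delta=9\rho nN2^{-p}e^{2R}$.

*Conclusion.* By (11), $\mathbb E\Delta\le3\delta$ after $O(J\Theta p/\xi)$ iterations. As $\Theta=O(\chi\Lambda^2)$, this is the stated count. Since $m\ge e^{-2R}$, we have $\kappa/L_0\le21e^{2R}$. Then (10) gives

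$$\mathbb E\operatorname{dist}(X,G)^2=O\big(p^2nNe^{4R}2^{-p}\big)\le\epsilon^2$$

for large $C$. The minimizer of $\Phi$ lies in $\mathcal S$ and has $\Delta\le\delta$, so it obeys the same bound. ∎

The construction and the statement about the minimizer do not use $n\ge2$.

## 5 Lower bounds

### 5.1 A sector property

Let $\mathcal P$ be the set of functions $v:\mathbb R\to\mathbb R$ for which $x\mapsto v(\frac12\log x)$ is operator monotone. It is a convex cone, closed under pointwise limits, and its members are nondecreasing. By Löwner's theorem, $v\in\mathcal P$ exactly when $v$ extends holomorphically to the strip $|\operatorname{Im}t|<\pi/2$, with $\operatorname{Im}v\ge0$ on the upper half of the strip.

The next lemma holds whatever the number, sizes and coefficients of the blocks.

**Lemma 6.** Let $\Phi$ be positive and $\eta>0$. Give each fixed block the value $\lambda_ie^{r_it}I$, where $\lambda_i>0$ and $r_i\in\{-1,0,1\}$. Let $\Psi(t)$ and $Z(t)$ be the minimum value and the minimizer of $\Phi+\eta\mathcal R$. For a free block $X$, put $u(t)=\log[X(t)]_{11}$. Then the functions $\Psi'(t)$, $t+u(t)$ and $t-u(t)$ belong to $\mathcal P$.

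*Proof.* We approximate $Z(t)$ by an iteration that uses only sums, congruences and inverses, and then run that iteration for complex $t$.

*The iteration.* Stationarity in a free block reads

$$D_j-Z_j^{-1}C_jZ_j^{-1}+c_jZ_j^{-1}=0.\tag{14}$$

Each of $C_j=C_j(Z)$ and $D_j=D_j(Z)$ has the form $\eta I+\sum AUA^\top$. Here each $A$ is real, and each $U$ is a block, an inverse block or an identity. A term with both ends at block $j$ contributes two summands.

Choose $a_j,b_j>0$ with $b_j-a_j=c_j$, and define

$$\mathcal T_j(Z)=\Big[b_j\big(C_j+a_jZ_j\big)^{-1}+\big(b_jD_j^{-1}+Z_j\big)^{-1}\Big]^{-1}.$$

We claim that $Z(t)$ is a fixed point. Put $C=B_j^{-1}C_jB_j^{-\top}$ and $D=B_j^\top D_jB_j$. Then (14) says that $C+a_jI=D+b_jI$, and so

$$B_j^\top\mathcal T_j(Z)^{-1}B_j=b_j(D+b_jI)^{-1}+D(D+b_jI)^{-1}=I.$$

This proves the claim.

*Convergence for real $t$.* Suppose $\max_j\operatorname{dist}_\infty(Z_j,Z_j')=r>0$. Two-sided bounds by the factor $e^r$ are preserved by sums, congruences and inversion. For $C_j$ they are strict, because of the summand $\eta I$. Strictness passes through each operation in $\mathcal T_j$, so

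$$e^{-r}\mathcal T_j(Z')\prec\mathcal T_j(Z)\prec e^r\mathcal T_j(Z').$$

Thus $\mathcal T$ strictly decreases the maximum Thompson distance between distinct points.

Start the iteration at identity blocks, and call the iterates $Z^{[l]}(t)$. Their distances to $Z(t)$ decrease to a limit, so they remain in a compact ball. Any limit point and its image under $\mathcal T$ are at the same distance from $Z(t)$. That distance must be zero, and hence $Z^{[l]}(t)\to Z(t)$.

*Complex $t$.* For $0\le\vartheta<\pi/2$, let $\Sigma_\vartheta$ consist of the complex square matrices $U$ such that, for every complex vector $v\ne0$,

$$v^*Uv\ne0\quad\text{and}\quad|\arg v^*Uv|\le\vartheta.$$

This set is closed under positive scaling, and under adding $AUA^\top$ with $A$ real and $U\in\Sigma_\vartheta$. It is also closed under inversion, since $v^*U^{-1}v=\overline{y^*Uy}$ for $y=U^{-1}v$.

If $|\operatorname{Im}t|=\vartheta$, the fixed blocks lie in $\Sigma_\vartheta$. By induction, so do all blocks of all iterates. In particular, the iterates are holomorphic on the strip $|\operatorname{Im}t|<\pi/2$.

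It follows that $u^{[l]}=\log[X^{[l]}]_{11}$ satisfies $|\operatorname{Im}u^{[l]}(t)|\le|\operatorname{Im}t|$. Hence $t\pm u^{[l]}\in\mathcal P$, and in the limit $t\pm u\in\mathcal P$.

Finally, by stationarity, $\Psi'(t)$ is the partial derivative $\partial_t\Phi$ evaluated at $Z(t)$. Evaluate $\partial_t\Phi$ at $Z^{[l]}(t)$ instead, with $\operatorname{Im}t=\vartheta>0$. The result is a real constant plus terms of the two forms

$$e^t\operatorname{tr}(AUA^\top),\qquad-e^{-t}\operatorname{tr}(AUA^\top),\qquad U\in\Sigma_\vartheta.$$

When nonzero, these have arguments in $[0,2\vartheta]$ and $[\pi-2\vartheta,\pi]$ respectively. Their imaginary parts are therefore nonnegative. Each of these approximations to $\Psi'$ lies in $\mathcal P$, and so does their limit. ∎

### 5.2 Characterization of the liftable losses

The class $\mathcal F$ allows a nonlinear outer function, so we also consider the following formulas.

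**Definition 7 (Increasing formula).** Let all blocks have size $n$. An *increasing formula* is a function

$$f=g\big((\operatorname{tr}U_eU_e')_e,\ (\log\det Z_j)_j\big),$$

with ends $U_e,U_e'$ as in Definition 2. The function $g$ is differentiable and has positive partial derivatives in its trace arguments. Each free block must be linked, by a chain of trace terms, to a fixed block or to $I$. Convexity of $g$ is not required.

**Theorem 8.** For a loss $\psi$, the following are equivalent. In (b) and (c), $n\ge1$ is any fixed dimension, and $Y$ is a tuple of auxiliary blocks whose number and sizes may grow with $l$.

(a) $\psi$ is a Löwner loss.

(b) There are positive functions $\Phi_l(X,W,Y)$ whose infima over $Y$ are finite and converge pointwise to $D_\psi(X,W)$.

(c) For every $N$, there are positive functions $\Phi_l(W_1,\dots,W_N,X,Y)$, each with a unique minimizer in $(X,Y)$ for all data, whose minimizing $X$ converges pointwise to $G_\psi$.

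(d) For all $n$, $N$, data $W_1,\dots,W_N$ and $\epsilon>0$, some increasing formula with these fixed blocks has a critical point whose $X$ block is within distance $\epsilon$ of $G_\psi$. The formula may depend on the data.

*Proof.* Assume (a), and let $R$ and $p$ grow. Lemma 3 and (6) give (b). Theorem 5 gives (c) and (d), since (7) is an increasing formula with affine $g$.

*(b) implies (a).* Take $X=e^tI$ and $W=e^{-t}I$ as the fixed blocks, and enumerate the rationals. Regularize $\Phi_l$ so slightly that its infimum changes by at most $1/l$ at the first $l$ rationals. The resulting functions $\Psi_l$ converge to $n\psi(2t)$ on $\mathbb Q$. By Lemma 6, $\Psi_l'\in\mathcal P$, so each $\Psi_l$ is convex.

If differentiable convex functions converge on a dense set to a differentiable convex function, their derivatives converge everywhere (Rockafellar, 1970, Thms. 10.8 and 25.7). Hence $\psi'(2t)\in\mathcal P$, which is (a).

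*(c) or (d) implies (a).* Let $e^{\mu_N(t)}$ be the mean of the $N$ scalars $e^t,e^{-t},\dots,e^{-t}$. Thus $\mu_N$ is continuous, $|\mu_N(t)|\le|t|$, and

$$\psi'(\mu_N-t)+(N-1)\psi'(\mu_N+t)=0.\tag{15}$$

We claim that there are functions $u_l$ with $t\pm u_l\in\mathcal P$ that converge to $\mu_N$ on $\mathbb Q$.

Under (c), use the data $e^tI,e^{-t}I,\dots,e^{-t}I$, whose mean is $e^{\mu_N(t)}I$. Regularize $\Phi_l$ so slightly that its minimizer moves by at most $1/l$ at the first $l$ rationals. Lemma 6 then gives the claim.

Under (d), let $t_1,\dots,t_l$ be the first $l$ rationals. Take $n=l$, $\epsilon=1/l$ and

$$W_1=\operatorname{diag}(e^{t_1},\dots,e^{t_l}),\qquad W_2=\dots=W_N=W_1^{-1}.$$

By uniqueness, $G_\psi$ is invariant under conjugation by diagonal sign matrices. It is therefore $\operatorname{diag}(e^{\mu_N(t_a)})$.

Let $Z^\star$ be the critical point given by (d). Replacing $g$ by its linearization there produces a positive function $\Phi$ with scalar coefficients, for which $Z^\star$ is still critical. All its matrices $P_e$ are invertible. If (5) vanishes, the condition $V_U=0$ propagates from the fixed blocks and identities along chains of terms. Hence $\Phi$ is strictly g-convex, and $Z^\star$ is its unique minimizer.

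By sign symmetry, all blocks of $Z^\star$ are diagonal. On diagonal blocks, $\Phi$ is a sum of $l$ copies of one positive function of scalars. So the $a$-th diagonal entries of $Z^\star$ form the unique minimizer of that scalar function at $t=t_a$. Applying Lemma 6 to a slight regularization of it gives $u_l$ with $|u_l(t_a)-\mu_N(t_a)|\le2/l$ for all $a\le l$. This proves the claim.

The functions $u_l$ are 1-Lipschitz, because $t\pm u_l$ are nondecreasing. They therefore converge to $\mu_N$ everywhere, and $t+\mu_N\in\mathcal P$.

Now let $N\to\infty$. The first term of (15) stays bounded, so $\mu_N+t\to0$. Since $\psi''(0)=1$, it follows that

$$(N-1)\big(t+\mu_N(t)\big)\to-\psi'(-2t).$$

Hence $-\psi'(-2t)\in\mathcal P$. With $h(x)=\psi'(\log x)$, this says that $-h(1/x)$ is operator monotone. Inversion reverses the Löwner order, so $h$ is operator monotone. ∎

Condition (a) is easy to test: $\psi'$ must extend holomorphically to $|\operatorname{Im}t|<\pi$, with nonnegative imaginary part on the upper half of this strip. This gives sharp thresholds in the parameter $q>0$:

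- The loss $(\cosh qt-1)/q^2$ is liftable exactly when $q\le1$. The two-matrix formula of Darmwal and Rajawat is the boundary case, and the Karcher loss is the limit $q\to0$.
- The robust loss $q^{-2}\log\cosh qt$ is liftable exactly when $q\le1/2$.
- The loss $t^2/2+qt^4$ is liftable exactly when $q\le1/(4\pi^2)$.

Lemma 6 also gives explicit gaps. The Riemannian median minimizes $\sum_i\operatorname{dist}(X,W_i)$.

**Corollary 9.** Suppose a positive function has a unique minimizer for each of the three data sets $(e^tI,I,e^{-1}I)$ with $t\in\{-\frac14,0,\frac14\}$. For one of them, its $X$ block is at Thompson distance at least $1/32$ from the Riemannian median.

*Proof.* The median of three points on a geodesic is the middle one, here $e^{\min(t,0)}I$. By Löwner's integral and (2), every $v\in\mathcal P$ satisfies $|v''|\le2v'$. For the function $u$ of Lemma 6, applying this to $t\pm u$ gives $|u''|\le2$. The second difference of $u$ at the three points is therefore at most $1/8$ in absolute value, and this persists as $\eta\downarrow0$. The second difference of $\min(t,0)$ is $-1/4$. So one of the three errors is at least $1/32$. ∎

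### 5.3 The size of a lift

For fixed $R$, Section 3.1 approximates every Löwner loss to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ trace terms. The coefficients are scalars, and the same formula serves in every dimension. Such formulas cannot be shorter in general, even for $n=1$.

**Theorem 10.** There is a constant $c>0$ such that, for every sufficiently small $\epsilon$, some Löwner loss $\psi$ has the following property. Every positive function of $1\times1$ blocks that satisfies

$$\big|\inf_Y\Phi(e^t,1,Y)-\psi(t)\big|\le\epsilon\qquad(|t|\le2)$$

has at least $c\log(1/\epsilon)$ trace terms.

The proof is a counting argument in the manner of Warren (1968), and uses two published facts.

- A real algebraic subset of $\mathbb R^v$ defined by equations of degree at most $r$ has at most $r(2r-1)^{v-1}$ connected components (Milnor, 1964).
- Let $f_1,\dots,f_Q$ be smooth functions on $\mathbb R^D$, and suppose that every intersection of at most $D$ of their level sets has at most $B$ components. Then the vector of indicators of $f_i\ge0$ takes at most $B(Q+1)^D$ values (Anthony and Bartlett, 1999, Thm. 7.6).

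*Proof.* *Many separated losses.* Let $p=\lfloor c_0\log(1/\epsilon)\rfloor$ and $b_r=2+r/p$ for $0\le r\le p$. For each $r\ge1$, put a mass from $\{1,\dots,2^p\}/(p2^p)$ at $s=1/b_r$. Put the remainder of the unit mass at $1/b_0$. This defines $2^{p^2}$ Löwner losses.

With $z=e^t-1$, the derivatives of two of these losses differ by

$$z\sum_{r=0}^p\frac{\delta_rb_r}{z+b_r}=\frac{z\,q(z)}{\prod_r(z+b_r)},\qquad\deg q\le p,$$

where some $|\delta_r|\ge1/(p2^p)$. For that $r$,

$$|q(-b_r)|=|\delta_r|\,b_r\,\frac{r!\,(p-r)!}{p^p}\ge|\delta_r|(2e)^{-p}.$$

Lagrange interpolation at the points $z_a=\frac12+a/p$, $0\le a\le p$, gives

$$|q(-b_r)|\le(p+1)(9e)^p\max_a|q(z_a)|.$$

So the two derivatives differ by at least $e^{-O(p)}$ at one of the points $t_a=\log(1+z_a)\in[0,1]$. For small $c_0$, this is at least $\epsilon^{1/4}$. All the values $\psi'(t_a)$ lie in $[0,3/2]$.

*Few patterns from small lifts.* Suppose that each of these losses has a lift with at most $k$ trace terms, where $k\ge1$. A free block occurring in no trace term has $c_j=0$, because the infimum is finite, and can be deleted. At most $2k$ free blocks remain.

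Regularize slightly, so that the minimum value $\Psi$ is within $2\epsilon$ of $\psi$ at the points $t_a$ and $t_a\pm\sqrt\epsilon$. The function $\Psi$ is convex by Lemma 6, and $\psi''\le e^2$ on $[-2,2]$. Comparing difference quotients gives

$$|\Psi'(t_a)-\psi'(t_a)|\le8\sqrt\epsilon.$$

Compare each $\Psi'(t_a)$ with every threshold in $\sqrt\epsilon\,\mathbb Z\cap[0,2]$. For small $\epsilon$, there are $Q\le1/\epsilon$ comparisons, and distinct losses give distinct vectors of outcomes.

There are $2^{O(k^2)}$ ways to choose the ends of the terms. For each choice, $\Psi'(t_a)$ is a smooth function of $D=O(k)$ unrestricted real parameters, namely the scalars $A_e$, the $c_j$, and $\eta-1/\eta$.

A level set of this function is the projection of a real algebraic set of bounded degree in $O(k)$ further variables. To see this, write each free block, and also $\eta$, as $y^2$ with $y\bar y=1$, and impose the stationarity equations and the value of $\partial_t\Phi$. An intersection of at most $D$ level sets is therefore the projection of such a set in $O(k^2)$ variables. By the first fact, it has $2^{O(k^2)}$ components.

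The second fact now yields

$$2^{p^2}\le2^{O(k^2)}\,\epsilon^{-O(k)},$$

which forces $k=\Omega(\log(1/\epsilon))$. ∎

## 6 Conclusion and future work

Auxiliary variables bring the Karcher mean of any number of matrices within reach of subspace descent at $O(n)$ expected cost per iteration. Operator monotonicity of $\psi'(\log x)$ marks the exact boundary of this approach for spectral losses. On one side of it, logarithmically many trace terms suffice. On the other, positive lifts of unlimited size fail.

Several questions remain. Theorem 8 does not cover g-convex members of $\mathcal F$ that rely on negative trace coefficients, such as $\operatorname{tr}(X^2-4X-4X^{-1}+X^{-2})$. Theorem 10 is a worst-case bound, and does not determine the smallest lift of the Karcher loss itself. The power of $\Lambda$ in Theorem 5 has not been optimized. Finally, the analysis assumes exact arithmetic, and we have not tested the method numerically.

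## Appendix A. Proof of Lemma 3

Let $q=\lceil3R\rceil+1\le5R$, so that $2^{-q}\le e^{-2R}/2$. Partition $[0,1]$ into $2q$ intervals at the points $2^{-l}$ and $1-2^{-l}$, $1\le l\le q$. Fix $x=e^t$ with $|t|\le2R$.

On the closure of each interval, $1-s+sx$ varies by a factor of at most two. On an inner interval this holds separately for $s$ and for $1-s$. On $[0,2^{-q}]$, the values lie in $[\frac12,1]$ or in $[1,\frac32]$. The last interval follows by the symmetry $(s,x)\mapsto(1-s,1/x)$.

On each interval we may therefore write $1-s+sx=b(1-z)$, where $b$ is constant, $z$ is affine in $s$, and $|z|\le1/3$. Truncate the series

$$\theta_s''(t)=xb^{-2}\sum_{r\ge0}(r+1)z^r$$

after degree $2p-1$. This gives a polynomial in $s$ whose relative error is

$$\big|z^{2p}(2p+1-2pz)\big|\le9^{-p}(1+8p/3)\le2^{-p}.$$

Replace the restriction of $\nu$ to each interval by its $p$-point Gaussian quadrature, or keep it if it is supported on at most $p$ points. The new measure is positive, lies in the closure of the interval, and has the same moments up to degree $2p-1$. In total there are $K\le10Rp$ nodes, of total mass one. The relative error in $\psi''$ is at most $2\cdot2^{-p}/(1-2^{-p})\le2^{2-p}$.

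Now move each node to the nearest point of $[\tau,1-\tau]$, and then raise each mass below $\tau$ to $\tau$. We have $|\partial_s\theta_s''|\le2e^{4R}$, $\theta_s''\le e^{2R}$ and $\psi''\ge e^{-2R}$. The additional relative error is thus at most $(K+2)\tau e^{6R}=2^{-p}$, and the total is at most $2^{3-p}$. ∎
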